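\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\bc}{\mathbf c}
\newcommand{\bn}{\mathbf n}
\newcommand{\bS}{\mathbf S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\area}{area}

\title{A generalization plateau and a quadratic gain from ensembling\\ in linearized ReLU networks with two hidden layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Should a budget of parameters go to one large network or to several small ones? Geiger et al.\ proposed to average networks that are just large enough to fit the data. Later theory, for random feature models, found essentially no gain from splitting the budget. We show that a second hidden layer changes the answer. We consider fully-connected ReLU networks with two hidden layers and $N$ parameters, linearized at initialization and trained with the square loss on $P$ noisy samples of a smooth function. The inputs are uniform on a spherical cap of fixed dimension $d\ge4$. For $P\ll N\ll P^2$ and a suitably scaled ridge, we determine the error at a random test point, in probability, for any ensemble size. It does not depend on $N$: the fluctuations due to initialization do not decay anywhere in this range. Without regularization, a single network has a test error larger than that of the infinitely wide network by at least $3\sigma^2/(d-1)$ asymptotically, where $\sigma^2$ is the noise variance. By contrast, any total budget that grows faster than $P$ suffices for an ensemble with vanishing training error to match the infinite-width error in probability.

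\section*{Introduction}

The test error of a neural network peaks when the number of parameters $N$ is barely sufficient to fit the $P$ training points, and decreases beyond this jamming transition. Geiger et al.~\cite{geiger} attributed the decrease to the randomness of the Neural Tangent Kernel (NTK) \cite{ntk} at initialization. For a deep network of width $h\sim\sqrt N$, they argued that this randomness adds a term of order $N^{-1/2}$ to the test error. They also observed that averaging independently initialized networks gives a nearly flat error past the transition. They concluded that a fixed budget is best spent on many networks of size slightly above the transition.

Two questions remain. First, the argument for $N^{-1/2}$ holds $P$ fixed, so it does not say how large $N$ must be before the decay begins. Second, the advice on ensembles concerns $N$ comparable to $P$. There the width is of order $\sqrt P$, and the NTK is not a small perturbation of its limit. In the random feature models where this regime can be solved, splitting the budget brings little or nothing \cite{ruben,dern}.

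We study both questions for the finite-width NTK of a ReLU network with two hidden layers. We use the square loss, noisy labels, and uniform inputs of fixed dimension $d\geq 4$, and we let $P\to\infty$ with $P\ll N\ll P^2$.

First, we show that at a suitably scaled ridge, each network equals the infinite-width ridge predictor plus a fluctuation. The fluctuations of different networks are asymptotically uncorrelated, and their size is given by a formula in which $N$ does not appear (Theorem~\ref{thm:main}).

Second, we bound the height of this plateau. An unregularized network exceeds the infinite-width test error by at least $3\sigma^2/(d-1)$ throughout the range. No decay to the infinite-width error, at the rate $N^{-1/2}$ or any other, can occur while $N\ll P^2$.

Finally, an ensemble with vanishing training error removes the gap, in probability, as soon as its total number of parameters is much larger than $P$ (Theorem~\ref{thm:budget}). The budget needed drops from at least quadratic in $P$ to barely more than linear.

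The mechanism is geometric. Each neuron of the second hidden layer switches on across a hypersurface. Its incoming weights control the jump of the linearized network along that surface, at a cost that grows like a power of the frequency of the jump. To fit $P$ labels, each of the $h$ surfaces must use about $P/h$ modes. A larger width lowers this number, but a power law has no preferred scale, so the relative fluctuations stay the same. The network behaves like a random feature model with only $(d+2)P/3$ features, whatever its true size.

\subsection*{Related works}

For Gaussian random features, Jacot et al.~\cite{jacotrf} showed that the average predictor is close to kernel regression with an effective ridge. Theorem~\ref{thm:main} has this form, and we borrow from them the idea of obtaining the variance by differentiating in the ridge. Exact risks for random features and their ensembles are known in high dimension \cite{mei,dascoli}, and for single models under a concentration assumption on the eigenfunctions \cite{defilippis}. Ruben et al.~\cite{ruben}, with a tuned ridge, and Dern et al.~\cite{dern}, near interpolation, find no meaningful advantage for random feature ensembles at a fixed budget. All these models have one independent feature per parameter, which is what fails here. The general lower bound of Holzm\"uller \cite{holz} on the effect of label noise is of order $P/N$ and vanishes in our regime.

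For the NTK of one hidden layer in high dimension, Montanari and Zhong \cite{mz} showed that $N\gg P$, up to logarithms, suffices to reach the infinite-width error. Adlam and Pennington \cite{adlam} found a feature of the test error at $N\sim P^2$ for one hidden layer, when the input dimension and the width both grow like $P$. Bombari et al.~\cite{bombari} proved that deep NTKs on high-dimensional data are well conditioned at widths of about $\sqrt P$. The advantage of splitting a budget was measured in \cite{lobacheva}, and \cite{littwin} optimizes the split using the variance of kernel entries. We know of no earlier computation of the test error of a deep finite-width NTK in fixed dimension at widths below $P$.

Our proof uses piecewise polynomial approximation in the manner of Birman and Solomyak \cite{birman}, the leave-one-out method for covariance matrices with dependent entries \cite{baizhou}, and the bump functions of \cite{rakhlin}.

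\section{Setting}

\subsection{Network and Training}

The network has two hidden layers of width $h$:
\[
a_j(x)=\sqrt{2/h}\,(u_j\cdot x)_+,\qquad z_i(x)=\sum_{j=1}^hW_{ij}a_j(x),\qquad
\text{output}=\sqrt{2/h}\,\sum_{i=1}^hs_i\,(z_i(x))_+ .
\]
At initialization all parameters are independent: $u_j=\sqrt{d+1}\,\hat u_j$ with $\hat u_j$ uniform on $\mathbb S^d\subset\R^{d+1}$, $W_{ij}$ is standard Gaussian, and $s_i$ is a uniform sign. There are $N=h^2+(d+2)h$ parameters. The NTK $\Theta_N(x,x')$ is the inner product of the gradients of the output at $x$ and $x'$ with respect to all of them, at initialization. The infinite-width kernel is
\begin{equation}\label{eq:ntk}
\Theta_\infty(x,x')=k_1(k_1(t))+k_0(k_1(t))\,\big(k_1(t)+t\,k_0(t)\big),\qquad t=x\cdot x',
\end{equation}
where $k_0(\cos\theta)=1-\theta/\pi$ and $k_1(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$.

We train the network linearized at initialization, with its initial output subtracted, as in lazy training \cite{chizat}. With the square loss and a ridge $\zeta\geq 0$, the result on data $(X,y)$ is
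\[
f_N(x)=\Theta_N(x,X)\big(\zeta+\Theta_N(X,X)\big)^{-1}y=:\bc(x)\cdot y .
\]
For $\zeta=0$ we use the pseudo-inverse, which gives the limit of gradient descent. The average of $n$ independently initialized networks trained on the same data is written $\bar f^n_N$.

\subsection{Data and Scaling Regime}

Fix $d\ge4$ and a cap $\cX=\{x\in\mathbb S^d:x_{d+1}\ge c_0\}$ with $0<c_0<1$. The last coordinate plays the role of a bias. The inputs $X=(x_\mu)$ are independent and uniform on $\cX$, and their number is Poisson with mean $P$. The labels are $y_\mu=f^*(x_\mu)+\text{noise}$, where $f^*\in C^\infty(\mathbb S^d)$ is fixed. The noise is independent and centered, with variance $\sigma^2>0$. We assume
\begin{equation}\label{eq:regime}
P\to\infty,\qquad N/P\to\infty,\qquad N/P^2\to0,
\end{equation}
that is, $\sqrt P\ll h\ll P$. Two frequencies matter:
\[
\ell=P^{1/d},\qquad m=(P/h)^{1/(d-1)} .
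\]
The data are spaced by about $1/\ell$, and a hypersurface carries about $P/h$ modes of frequency below $m$.

For a uniform test point $x$, the \emph{pointwise error} of a predictor is $\cE(f)=\E_{\rm noise}(f(x)-f^*(x))^2$. It is a function of $x$, $X$ and the initializations, and $o_{\Pp}(1)$ refers to this randomness. The test error is $\epsilon(f)=\E\,\cE(f)$, and its truncation at level $L$ is $\epsilon^L(f)=\E\min(\cE(f),L)$. The training error is $P^{-1}\E\sum_\mu(f(x_\mu)-y_\mu)^2$.

\section{The Plateau and the Gain from Ensembling}

The results are expressed through the infinitely wide network. Let $f_{\infty,\kappa}(x)=\bc_\kappa(x)\cdot y$ be kernel regression with $\Theta_\infty$ and ridge $\kappa/\ell$. Write $\tau(M)=P^{-1}\E\Tr M$ and $K_\infty=\ell\,\Theta_\infty(X,X)$. Define
\[
\vartheta(\kappa)=\lim_{P\to\infty}\tau\big(K_\infty(\kappa+K_\infty)^{-1}\big),\qquad
p_\kappa(x)=\ell\,\Big\|\Theta_\infty(x,\cdot)-\sum_\mu \bc_{\kappa,\mu}(x)\,\Theta_\infty(x_\mu,\cdot)\Big\|_\Theta^2 ,
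\]
where $\|\cdot\|_\Theta$ is the norm of the reproducing kernel Hilbert space of $\Theta_\infty$. Thus $\vartheta$ is the number of fitted degrees of freedom per sample. We show below that this limit exists for $\kappa>0$, lies in $(0,1)$, and is analytic. Finally put
\begin{equation}\label{eq:V}
b(\kappa)=-\frac{3}{d-1}\,\frac{\vartheta'(\kappa)}{\vartheta(\kappa)},\qquad
V_\kappa(x)=\frac{b(\kappa)}{1+\kappa\, b(\kappa)}\;p_\kappa(x).
\end{equation}
None of these quantities involves $N$.

\begin{theorem}\label{thm:main}
There is a constant $c_*>0$, depending only on $d\geq4$ and $\cX$, with the following property. Assume \eqref{eq:regime}, fix $\kappa>0$ and $n\ge1$, and train each network with the ridge
\[
\zeta_\kappa=\frac{\kappa\, r(\kappa)}{\ell\, m^3},\qquad r(\kappa)=c_*\,\vartheta(\kappa)^{-3/(d-1)} .
\]
Then
\[
\E_{\rm noise}\big(\bar f^n_N(x)-f_{\infty,\kappa}(x)\big)^2=\frac{\sigma^2V_\kappa(x)}{n}+o_{\Pp}(1),\qquad
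\cE(\bar f^n_N)=\cE(f_{\infty,\kappa})+\frac{\sigma^2V_\kappa(x)}{n}+o_{\Pp}(1).
\]
\end{theorem}

Small $\kappa$ corresponds to interpolation. Let $\epsilon_\infty=\epsilon(f_{\infty,0})$ be the test error of the infinitely wide interpolating network, on the same number of samples.

\begin{theorem}\label{thm:budget}
Let $d\geq4$. Below, $C$ depends only on $d$ and $\cX$.
\begin{enumerate}
\item[(a)] \emph{One network.} Assume \eqref{eq:regime}. Let the ridge be zero, or any deterministic sequence for which the training error tends to zero. Then
\[
\liminf_{P\to\infty}\big(\epsilon(f_N)-\epsilon_\infty\big)\ \ge\ \lim_{L\to\infty}\liminf_{P\to\infty}\big(\epsilon^L(f_N)-\epsilon_\infty\big)\ \ge\ \frac{3\sigma^2}{d-1}.
\]
\item[(b)] \emph{An ensemble.} Assume \eqref{eq:regime}, fix $n$ and $0<\kappa\le1$, and use the ridge $\zeta_\kappa$. The training error of $\bar f^n_N$ is at most $C\kappa\sigma^2+o(1)$, and for every $L$,
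\[
\limsup_{P\to\infty}\big(\epsilon^L(\bar f^n_N)-\epsilon_\infty\big)\le C\sigma^2/n .
\]
\item[(c)] \emph{A fixed budget.} Suppose $N_{\rm tot}/P\to\infty$. There are widths, ensemble sizes and positive ridges with $nN\le N_{\rm tot}$ for which the training error tends to zero and $\cE(\bar f^n_N)=\cE(f_{\infty,0})+o_{\Pp}(1)$.
\end{enumerate}
\end{theorem}

For $\gamma P$ Gaussian random features, the variance at interpolation carries the factor $1/(\gamma-1)$ \cite{jacotrf}. The factor $3/(d-1)$ in \eqref{eq:V} corresponds to $\gamma=(d+2)/3$, which is the comparison made in the introduction.

\section{From the Kernel Matrix to Generalization}

Set $\lambda=\kappa\,r(\kappa)$ and
\[
K=\ell m^3\,\Theta_N(X,X),\qquad G=(\lambda+K)^{-1},\qquad G_\infty=(\kappa+K_\infty)^{-1}.
\]
We write $\|\cdot\|_s$ for the Schatten norms and $\|\cdot\|$ for the operator norm. The following proposition is the core of the paper. It is proved in the appendices.

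\begin{proposition}\label{prop:key}
The limit $\vartheta(\kappa)$ exists. Assume \eqref{eq:regime}, and let $M$ be a random matrix with $\|M\|\le1$ that is independent of the network given $X$. Then
\[
\E\,\big\|\diag\big((G-G_\infty/r(\kappa))M\big)\big\|_2^2=o(P).
\]
\end{proposition}

\subsection{Adding the test point}

Add $x$ to the data with index $0$. By the Mecke formula \cite{last}, the expectation of a function of row $0$ equals $P^{-1}$ times the expected sum of that function over the rows of the original matrices. For example, $\E G_{00}=\tau(G)$. Let $D=1/G_{00}$ and $D_\infty=1/(G_\infty)_{00}$. The Schur complement formula gives
\begin{equation}\label{eq:schur}
D\,G_{0\,\cdot}=(1,-\bc),\qquad D_\infty\,(G_\infty)_{0\,\cdot}=(1,-\bc_\kappa),\qquad D_\infty=\kappa(1+|\bc_\kappa|^2)+p_\kappa .
\end{equation}
The last expression is minimal at $\bc_\kappa$ among all weight vectors, and the analogous statement holds for $D$. Hence $D$ is concave in $\lambda$ with derivative $1+|\bc|^2$, and $D_\infty$ is concave in $\kappa$ with derivative $1+|\bc_\kappa|^2$. Moreover $|D_\infty''|\le2|\bc_\kappa|^2/\kappa\le 2D_\infty/\kappa^2$.

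\begin{lemma}\label{lem:kernel}
Uniformly in $P$ and $\kappa\geq0$, $\E D_\infty^s\le C_s(1+\kappa)^s$ for every $s\geq 1$, and $\tau(K_\infty^{-3})\le C$.
\end{lemma}

\begin{proof}
We have $\Theta_\infty(x,x)-\Theta_\infty(x,x')\le C|x-x'|$. Putting weight one on the nearest neighbor of $x$ gives $D_\infty\le2\kappa+C\ell\min(1,\operatorname{dist}(x,X))$, which proves the first bound.

The eigenvalues of $\Theta_\infty$ on spherical harmonics of degree $k$ are of order $(1+k)^{-(d+1)}$, so $\|\cdot\|_\Theta$ is equivalent to the Sobolev norm of order $(d+1)/2$ \cite{bietti,chenxu}. Let $r_\mu$ be the minimum of $1$ and $\ell$ times the distance from $x_\mu$ to its nearest neighbor. Interpolate values $v_\mu$ by disjoint bumps of radii $r_\mu/3\ell$. The squared Sobolev norm of order $s$ is at most $C\sum_\mu v_\mu^2(r_\mu/\ell)^{d-2s}$. This is clear for integer $s$ and follows for other $s$ by interpolation. Taking $2s=d+1$ gives $K_\infty^{-1}\preceq C\diag(1/r_\mu)$. Since $\Pp(r_0\le t)\le Ct^d$ and $d>3$, the second bound follows.
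\end{proof}

By Jensen's inequality, the lemma gives
\begin{equation}\label{eq:theta}
\frac1{1+C\kappa}\le\vartheta(\kappa)\le1-\frac{\kappa}{C(1+\kappa)} .
\end{equation}
The functions that converge to $\vartheta$ are analytic and uniformly bounded on $\operatorname{Re}\kappa>0$. So $\vartheta$ is analytic, and $-\vartheta'=\lim\tau(G_\infty K_\infty G_\infty)\in[0,C]$. In particular $\kappa\mapsto\lambda$ is a smooth increasing bijection of $(0,\infty)$. Also $b\le C$ for $\kappa\le1$, and $V_\kappa\le bD_\infty$ has bounded moments.

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{The bias vanishes.} For the kernel, $|\bc_\kappa\cdot f^*(X)-f^*(x)|^2\le\|f^*\|_\Theta^2\,p_\kappa/\ell$. This tends to zero in mean, also for $\kappa=0$.

For the network, the bias is $-D\,(Gf^*)_0$ by \eqref{eq:schur}. Proposition~\ref{prop:key} with $M=I$, together with Lemma~\ref{lem:kernel}, gives
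\begin{equation}\label{eq:D}
D=r(\kappa)D_\infty+o_{\Pp}(1),
\end{equation}
so $D$ is tight. It suffices to show $\E\langle f^*,Gf^*\rangle=o(P)$. Let $\Theta^{\rm out}$ be the part of $\Theta_N$ that comes from the weights $s_i$, viewed as an integral operator on $\cX$. For $\phi\in L^2(\cX)$, the variational formula for ridge regression gives
\[
\langle f^*,Gf^*\rangle\le\lambda^{-1}\sum_\mu\big(f^*-\Theta^{\rm out}\phi\big)(x_\mu)^2+\frac{\langle\phi,\Theta^{\rm out}\phi\rangle}{\ell m^3}.
\]
By the law of large numbers, $\Theta^{\rm out}\to k_1\circ k_1$ in mean square. All Taylor coefficients of $k_1\circ k_1$ are positive, so this kernel has dense range in $L^2(\cX)$. Choosing $\phi$ accordingly proves the claim.

\emph{The norm of the weights.} Equation \eqref{eq:D} holds for each $\lambda>0$. Its left side is concave in $\lambda$, and the second derivative of $rD_\infty$ in $\lambda$ is tight, locally uniformly. Bounding $dD/d\lambda$ between difference quotients shows that \eqref{eq:D} can be differentiated. Since $r'/r=b$ and $d\lambda/d\kappa=r(1+\kappa b)$, we obtain from \eqref{eq:schur}
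\[
1+|\bc|^2=\frac{bD_\infty+1+|\bc_\kappa|^2}{1+\kappa b}+o_{\Pp}(1)=1+|\bc_\kappa|^2+V_\kappa+o_{\Pp}(1).
\]

\emph{Overlaps.} Let $G'$ and $\bc'$ belong to a second network. Proposition~\ref{prop:key} with $M=\kappa G_\infty$ and with $M=\lambda G'$ gives
\[
(GG_\infty)_{00}=(G_\infty^2)_{00}/r+o_{\Pp}(1),\qquad (GG')_{00}=(G_\infty^2)_{00}/r^2+o_{\Pp}(1).
\]
By \eqref{eq:schur} and \eqref{eq:D}, both $\bc\cdot\bc_\kappa$ and $\bc\cdot\bc'$ equal $|\bc_\kappa|^2+o_{\Pp}(1)$. Hence the $n$ vectors $\bc-\bc_\kappa$ are asymptotically orthogonal to each other and to $\bc_\kappa$, and each has squared norm $V_\kappa+o_{\Pp}(1)$. The noise variance of a linear predictor is $\sigma^2$ times the squared norm of its weights. Both formulas follow. \qed

\section{Generalization at a Fixed Budget}

We now prove Theorem~\ref{thm:budget}. For $0<\kappa\le1$ we claim that
\begin{equation}\label{eq:small}
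|\bc_\kappa|\le|\bc_0|,\qquad \E\big(|\bc_0|^2-|\bc_\kappa|^2\big)\le C\sqrt\kappa,\qquad \liminf_{P\to\infty}\E V_\kappa\ge\frac3{d-1}-C\kappa .
\end{equation}
The first inequality holds because ridge weights shrink as the ridge grows. Next, $D_\infty$ increases with $\kappa$, so
\[
|\bc_0|^2-|\bc_\kappa|^2\le D_\infty(\kappa)^2\,(K_\infty^{-2}-G_\infty^2)_{00}\le2\sqrt\kappa\,D_\infty(\kappa)^2\,(K_\infty^{-5/2})_{00}.
\]
H\"older's inequality and Lemma~\ref{lem:kernel} give the second claim. For the third, let $U=(G_\infty K_\infty G_\infty)_{00}$. Then $p_\kappa=D_\infty^2U$ and $\E U\to-\vartheta'$. By Cauchy--Schwarz and Lemma~\ref{lem:kernel},
\[
\E p_\kappa\;\E U\ge(\E D_\infty U)^2=\big(1-\kappa\,\E[D_\infty(G_\infty^2)_{00}]\big)^2\ge1-C\kappa .
\]
Inserting this in \eqref{eq:V} completes the proof of \eqref{eq:small}. Recall also that $\cE(f_{\infty,\kappa})-\sigma^2|\bc_\kappa|^2\to0$ in mean, for every $\kappa\geq0$.

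At the ridge $\zeta_\kappa$, the training error of one network is $\sigma^2\lambda^2\tau(G^2)+o(1)$. Proposition~\ref{prop:key} gives $\lambda\tau(G)\to1-\vartheta(\kappa)$. So the training error lies asymptotically between $\sigma^2(1-\vartheta)^2$ and $\sigma^2(1-\vartheta)$.

(a) Fix $0<\kappa\le 1$. The noise contribution to the training error increases with the ridge, and $\vartheta(\kappa)<1$. So the hypothesis implies $\zeta\le\zeta_\kappa$ for large $P$. Since $|\bc|$ decreases with the ridge, including at $\zeta=0$,
\[
\cE(f_N)\ge\sigma^2\big(|\bc_\kappa|^2+V_\kappa\big)+o_{\Pp}(1).
\]
The variable $|\bc_\kappa|^2+V_\kappa\le (1/\kappa+b)D_\infty$ is uniformly integrable. Truncate at $L$ and take expectations. Let $P\to\infty$, then $L\to\infty$, then $\kappa\to0$, and use \eqref{eq:small}.

(b) The bound on the training error follows from \eqref{eq:theta} and convexity. Theorem~\ref{thm:main} gives $\epsilon^L(\bar f_N^n)\le\sigma^2\E(|\bc_\kappa|^2+V_\kappa/n)+o(1)$. Now use $|\bc_\kappa|\le|\bc_0|$ and $\E V_\kappa\le C$.

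(c) Take $N\sim\min(\sqrt{PN_{\rm tot}},P^{3/2})$. Then \eqref{eq:regime} holds and $N_{\rm tot}/N\to\infty$. For fixed $n$ and $\kappa=1/n$, the difference $\cE(\bar f^n_N)-\cE(f_{\infty,0})$ is $o_{\Pp}(1)$ plus a variable of mean absolute value at most $C\sigma^2/\sqrt n$. Let $n\to\infty$ slowly enough. \qed

\section{Conclusion}

For linearized ReLU networks with two hidden layers, in fixed dimension $d\ge4$, the ensemble average already reproduces the infinitely wide network when $N/P$ is large. A single network does not approach it while $N\ll P^2$. Among networks that nearly interpolate noisy data, this establishes the advantage of many small networks that was proposed in \cite{geiger}, and traces it to the second hidden layer.

The results have limits. They concern the linearized network, so feature learning plays no role. The upper bounds for ensembles hold in probability or for the truncated error, and use a positive ridge that can be sent to zero slowly. Only the lower bound is proved for the untruncated error at ridge exactly zero. We make no comparison with strongly regularized predictors, which filter the noise instead of fitting it. The crossovers at $N\sim P$ and $N\sim P^2$, greater depth and the hinge loss remain open.

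\appendix

\section{Preliminaries}\label{app:prelim}

The appendices prove Proposition~\ref{prop:key}. We reduce $K$ to the part carried by the switching surfaces (Appendix~\ref{app:trunc}) and cut it into blocks of diameter of order $1/m$ (Appendix~\ref{app:blocks}). In one block, each neuron contributes a matrix of bounded rank, and a general lemma applies (Appendices~\ref{app:sum} and~\ref{app:one}).

By \eqref{eq:regime} and $d\ge4$, for large $P$,
\begin{equation}\label{eq:scales}
hm^{d-1}=P=\ell^d,\qquad m\to\infty,\qquad m^3=o(\ell^2),\qquad m\le h^{1/3},\qquad h/\ell\ge P^{1/4}.
\end{equation}
We fix $\lambda>0$ and use four auxiliary parameters $R,B,\delta,T$. The symbol $o(1)$ refers to $P\to\infty$ with these fixed. The symbol $\varepsilon_*$ denotes a quantity that tends to zero when $P\to\infty$, then $T\to\infty$, then $\delta\to0$, then $B\to\infty$, at fixed $R$. The limit $R\to\infty$ is taken last. Constants may depend on these parameters unless stated otherwise, and $C_R$ depends on $R$ but not on $B,\delta,T$. We identify a kernel with its matrix on $X$.

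\begin{lemma}\label{lem:pert}
Let $K,K'\succeq0$. Suppose that $K-K'$ is a matrix of rank at most $k$ plus a matrix $E$ with $\min(\|E\|_1,\|E\|_2^2)\le t$. Then $\|(\lambda+K)^{-1}-(\lambda+K')^{-1}\|_2^2\le C_\lambda(k+t)$. The same holds if $K=ZZ^\top$, $K'=Z'Z'^\top$, and $Z-Z'$ is a matrix of rank at most $k$ plus a matrix $E$ with $\|E\|_2^2\le t$.
\end{lemma}

\begin{proof}
The matrix $(\lambda+ZZ^\top)^{-1}$ is a block of the inverse of $\left(\begin{smallmatrix}\lambda&Z\\-Z^\top&1\end{smallmatrix}\right)$, and this inverse has norm at most $1/\min(\lambda,1)$. In both cases, the resolvent identity writes the difference as a matrix of rank at most $2k$ plus a remainder whose Schatten norms are at most $C_\lambda$ times those of $E$. The difference has norm at most $1/\lambda$. Split it using the projection on the range of the low-rank term.
\end{proof}

\subsection{The first layer and the preactivations}

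Call the first layer \emph{good} if the empirical mean over $(\hat u_j)$ is within $h^{-2/5}$ of the true mean for every function of the following form: a monomial of degree at most two, times the indicator of an intersection of at most $d+1$ affine half-spaces. These functions form a bounded VC class, so the first layer is good with probability tending to one \cite{vdv}. Since resolvents are bounded, we restrict to this event. All bounds on expectations over $W$ are uniform over good first layers.

Given the first layer, the $z_i$ are independent copies of a Gaussian field $z$. Let $\nabla$ be the gradient on the sphere, with the convention $(t_+)'=\one_{t>0}$. Goodness implies that the covariance function of $(z,\nabla z)$ converges uniformly to that of the field with covariance $k_1(x\cdot x')$. In particular $(z(x),\nabla z(x))$ is asymptotically standard Gaussian. Integrating $\nabla z$ along geodesics gives
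\begin{equation}\label{eq:two}
\Var\big(z(x)\mid z(x')\big)\asymp|x-x'|^2 .
\end{equation}

Let $\mathbf g(x)=\sqrt{2/h}\sum_jW_ju_j\one_{u_j\cdot x>0}$ be the gradient of $z$ in $\R^{d+1}$, and let $\Lambda=\sup|\mathbf g|$. Dudley's bound for VC classes \cite{vdv} and Gaussian concentration show that $\Lambda$ is sub-Gaussian, uniformly in $P$. Apply the same bound to the indices $j$ whose hyperplane meets a given ball. It shows that the oscillation of $\mathbf g$ on a ball of radius $o(1)$ has mean $o(1)$.

The Khatri--\v Sid\'ak lemma \cite{khatri} states that a symmetric slab and a symmetric convex set are positively correlated under a centered Gaussian measure. Hence, for any seminorm $\mathfrak s$ of the weights of $z$, such as $\Lambda$ or an oscillation of $\mathbf g$,
\begin{equation}\label{eq:slab}
\Pp(|z(x)|\le t,\ \mathfrak s>s)\le Ct\,\Pp(\mathfrak s>s),\qquad \Pp(|z(x)|\le t\Lambda)\le Ct .
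\end{equation}
The second bound follows from the first by summing over the integer part of $\Lambda$.

\subsection{The singular parts of the activations}

Fix an even $\varphi\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,2d+2$. Put $\varphi_R=\varphi(\cdot/R)/R$, and define
\[
\psi=\one_{t>0}*\varphi_R,\qquad \eta=\one_{t>0}-\psi,\qquad \omega=t_+-t_+*\varphi_R .
\]
Both $\eta$ and $\omega$ are supported in $[-R,R]$ and orthogonal to polynomials of degree at most $2d$. The function $\omega$ is Lipschitz, and $|\omega|\le CR$. Let $\chi$ be smooth with values in $[0,1]$, supported in $[1/B,B]$ and equal to $1$ on $[2/B,B/2]$. Define
\begin{gather*}
e(x)=\chi(|\nabla z(x)|)\;\eta\Big(\frac{\ell z(x)}{|\nabla z(x)|}\Big),\qquad
a^\sharp_j(x)=\sqrt{\frac{2(d+1)}h}\;\frac{\omega(m\,\hat u_j\cdot x)}m,\\
\Sigma(x,x')=m^3\,a^\sharp(x)\cdot a^\sharp(x'),\qquad
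\Gamma(x,x')=2\ell\;\E_{\hat u}\,\eta(\ell\,\hat u\cdot x)\,\eta(\ell\,\hat u\cdot x').
\end{gather*}
The function $e$ is supported in the \emph{tube} $\{|z|\le RB/\ell\}$. By \eqref{eq:slab}, $\ell\,\E_W e(x)^2\le C_R$. The pairs $(z(x),z(x'))$ and $(\hat u\cdot x,\hat u\cdot x')$ have densities at most $C/|x-x'|$, so
\begin{equation}\label{eq:crude}
\E_W\, e(x)^2e(x')^2\le\frac{C}{\ell^2|x-x'|},\qquad \Var\Sigma(x,x')\le\frac C{h|x-x'|}.
\end{equation}

\begin{lemma}\label{lem:decay}
Let $\Phi$ be either $1$, or a fixed $C_c^\infty$ function of $(mz(x_0),\nabla z(x_0))$ with $|x_0-x'|\le C/m$. Then
\[
\ell\,|\E_W\, e(x)e(x')\Phi|+|\Gamma(x,x')|\le C(1+\ell|x-x'|)^{-2d},\qquad |\E\,\Sigma(x,x')|\le C(1+m|x-x'|)^{-2d}.
\]
\end{lemma}

\begin{proof}
Let $s=|x-x'|$. For $s\le C/\ell$ the first bound follows from $\ell\,\E_We^2\le C$, so assume $s\ge C/\ell$. Collect $\nabla z(x)$, $\nabla z(x')$, $\nabla z(x_0)$ and $m(z(x_0)-z(x'))$ in a Gaussian vector $Y$, omitting the last two if $\Phi=1$. It has bounded variance. The integrand has the form $\Psi(\ell z(x),\ell z(x'),Y)$. Here $\Psi(t,t',Y)$ is compactly supported in $(t,t')$, has bounded derivatives of all orders in $Y$, and is orthogonal in $t$ to polynomials of degree at most $2d$.

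Let $p$ be the density of $(z(x),z(x'))$, and set
\[
I(t,t',t'')=p(t''/\ell,t'/\ell)\;\E\big[\Psi(t,t',Y)\mid \ell z(x)=t'',\ \ell z(x')=t'\big].
\]
The expectation to be bounded is $\ell^{-2}\iint I(t,t',t)\,dt\,dt'$. The conditional covariance of $Y$ does not depend on $t''$. By \eqref{eq:two}, its conditional mean has slope $O(1/\ell s)$ in $t''$. Therefore $|\partial_{t''}^kI|\le Cs^{-1}(\ell s)^{-k}$. Expand $I$ in $t''$ around $0$ and set $t''=t$. The terms of degree at most $2d$ integrate to zero in $t$, and the remainder gives the bound.

The same expansion applies to $\Gamma$ and $\E\Sigma$, since the projection of $\hat u$ on a plane has a density that is smooth near the origin.
\end{proof}

Let $\alpha$ be the density of $\hat u\cdot x$ at $0$. It also equals $(2\pi)^{-1/2}\E|\mathcal N(0,I_d)|$. Let $\bn$ be uniform on $\mathbb S^{d-1}$. In normal coordinates, for fixed $v\in\R^d$, conditioning on $\hat u\cdot x$ or on $z(x)$ gives
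\begin{equation}\label{eq:flat}
\begin{gathered}
\Gamma(x,x+v/\ell)\to\Gamma_0(v)=2\alpha\,\E\!\int\!\eta(t)\eta(t+\bn\cdot v)\,dt,\qquad
2\ell\,\E_W\, e(x)e(x+v/\ell)\to\chi_B\,\Gamma_0(v),\\
\Sigma(x,x+v/m)\to S(v)=2(d+1)\alpha\,\E\!\int\!\omega(t)\omega(t+\bn\cdot v)\,dt .
\end{gathered}
\end{equation}
Here $\chi_B\le1$ is a constant that tends to $1$ as $B\to\infty$. The last limit holds in mean square, because the variance is $O(m/h)$.

Expand $\tau(\Gamma^k)$ over the patterns of coincident indices, using the Mecke formula. By Lemma~\ref{lem:decay}, each of the at most $k^k$ patterns contributes at most $C^k$, and converges by dominated convergence. So the mean spectral law of $\Gamma$ converges, with all moments, to a law $\mu_R$ that has an exponential moment.

\section{Reduction to the switching surfaces}\label{app:trunc}

Let $e_i$ be the function $e$ of neuron $i$, and put
\[
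A_i=\frac{2\ell}h\big[e_i(x_\mu)\,e_i(x_\nu)\,\Sigma(x_\mu,x_\nu)\big]_{\mu\nu},\qquad K^\sharp=\sum_{i=1}^hA_i .
\]

\begin{lemma}\label{lem:trunc}
With $C$ independent of $R$ and $B$, and locally uniform in $\kappa>0$,
\[
\E\|G-(\lambda+K^\sharp)^{-1}\|_2^2\le(C/R+\varepsilon_*)P,\qquad \E\|G_\infty-(\kappa+3\Gamma)^{-1}\|_2^2\le(C/R+o(1))P .
\]
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $R$ or $B$. The parameters $u_j$ and $s_i$ contribute rank at most $(d+2)h=o(P)$ to $K$, so we drop them. What remains is the Gram matrix of the features $\sqrt{2\ell m^3/h}\;g_i(x)\,a(x)$, where $g_i=\one_{z_i>0}$. An error $F(x)$ in $g(x)a(x)$ therefore costs $2\ell m^3\,\E|F(x)|^2\cdot P$ in squared Frobenius norm.

Partition $\cX$ into $O(PR^{-d/2})$ \emph{fine} cells of diameter at most $\sqrt R/\ell$. On a fine cell with marked point $x_0$, let $t_0=\ell z(x_0)/|\nabla z(x_0)|$, and let $\bn$ be the direction of $\nabla z(x_0)$. Let $g^\flat(x)$ be the Taylor polynomial of degree four of $\psi$ at $t_0$, evaluated at $t_0+\ell\,\bn\cdot(x-x_0)$. It is a polynomial in $x$, bounded by $C$ on the cell.

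If $|z(x_0)|>3R\Lambda/\ell$, then $g=g^\flat$ and $e=0$ on the cell. The opposite event has probability at most $CR/\ell$ by \eqref{eq:slab}. Within it, discard the cases where $\Lambda>\sqrt B$, where $|\nabla z(x_0)|<4/B$, or where the oscillation of $\mathbf g$ on the cell exceeds a threshold that tends to zero slowly. These cases have probability $\varepsilon_*/\ell$, by \eqref{eq:slab} and the bounded density of $(z(x_0),\nabla z(x_0))$. Otherwise $\chi(|\nabla z|)=1$ on the cell, and
\[
g(x)-e(x)=\psi\big(t_0+\ell\,\bn\cdot(x-x_0)+o(1)\big).
\]
The Taylor remainder is $O(R^{-5/2})$. Hence
\begin{equation}\label{eq:g}
\ell\,\E_W(g-g^\flat)^2\le CR,\qquad \ell\,\E_W(g-g^\flat-e)^2\le CR^{-4}+\varepsilon_* .
\end{equation}

Next, partition $\cX$ into $O((m/\sqrt R)^d)$ \emph{coarse} cells of diameter at most $\sqrt R/m$. On each, let $a^\flat$ be the Taylor polynomial of degree four of the smooth function $a-a^\sharp$ at a marked point. Only the indices with $|\hat u_j\cdot x|\le2R/m$ contribute to $a^\sharp$ or to the remainder. Therefore
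\begin{equation}\label{eq:a}
m^3\,\E|a^\sharp|^2\le CR^3,\qquad m^3\,\E|a-a^\sharp-a^\flat|^2\le CR^{-2}.
\end{equation}

Now write
\[
ga-ea^\sharp=g^\flat a+(g-g^\flat)a^\flat+(g-g^\flat)(a-a^\sharp-a^\flat)+(g-g^\flat-e)a^\sharp .
\]
By \eqref{eq:g} and \eqref{eq:a}, the last two terms cost $(C/R+\varepsilon_*)P$.

In the first term, replace $a$ on each fine cell by the linear map with the activation pattern of $x_0$. The mean squared error is $O((\sqrt R/\ell)^3)$, which costs $o(P)$ because $m^3=o(\ell^2)$. The resulting features are polynomials of degree five on each fine cell. They have rank $O(PR^{-d/2})$.

In the second term, each pair of a neuron and a coarse cell contributes bounded rank. It contributes nothing unless $|z|\le2\sqrt R\Lambda/m$ at the marked point. By \eqref{eq:slab}, the expected rank is at most $Ch(m/\sqrt R)^{d-1}=CPR^{-(d-1)/2}$. Lemma~\ref{lem:pert} now gives the first claim.

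For the second claim, note that \eqref{eq:ntk} is analytic in the angle $\theta\in[0,\pi)$, with $\Theta_\infty=3-3\theta/\pi+O(\theta^2)$. So the odd part in $\theta$ of $\Theta_\infty-3k_0$ is $O(\theta^3)$, while that of $k_1$ is $\theta^3/3\pi+O(\theta^5)$. Dividing the odd parts near $\theta=0$ gives $\Theta_\infty-3k_0=k_1S_1+S_2$ on $\cX\times\cX$, with smooth kernels $S_1,S_2$.

A smooth kernel is the inner product of two $C^2$ maps into a Hilbert space, and $k_1$ has features proportional to $(\hat u\cdot x)_+$. Thus $k_1S_1+S_2$ is the inner product of two feature maps that are polynomials on each fine cell, up to a squared error $O((\sqrt R/\ell)^3)$. Hence $K_\infty-3\ell k_0$ is a matrix of rank $O(PR^{-d/2})$ plus a matrix of expected trace norm $o(P)$.

Finally, $\ell k_0$ has the features $\sqrt{2\ell}\,(\eta+\psi)(\ell\,\hat u\cdot x)$. As above, the $\psi$ part is a polynomial on each fine cell, up to a squared error $O(R^{-4})$. Apply Lemma~\ref{lem:pert} twice.
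\end{proof}

The second claim shows that the limit $\vartheta$ exists, and that
\begin{equation}\label{eq:thetaR}
\vartheta(\kappa)=\lim_{R\to\infty}\int\frac{3t}{\kappa+3t}\,\mu_R(dt).
\end{equation}

\section{Cutting the kernel into blocks}\label{app:blocks}

The \emph{blocks} $Q$ are the Voronoi cells of a maximal $T/m$-separated subset of $\cX$. The \emph{pieces} $q$ are their intersections with the Voronoi cells of a maximal $\delta/m$-separated subset. All these sets are geodesically convex. There are $O((m/\delta)^d)$ pieces, and each block has volume of order $(T/m)^d$.

In a block we use normal coordinates $w$ around its center $x_Q$, dilated by $m$. Mark a point $w_q$ in each piece, and let $\bS_{qq'}=S(w_q-w_{q'})$. This is a positive semidefinite matrix of bounded size. With $q(\mu)$ the piece that contains $x_\mu$, define
\[
A_i^Q=\frac{2\ell}h\big[e_i(x_\mu)\,e_i(x_\nu)\,\bS_{q(\mu)q(\nu)}\big]_{x_\mu,x_\nu\in Q}.
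\]

\begin{lemma}\label{lem:blocks}
$\E\,\big\|K^\sharp-\bigoplus_Q\sum_iA_i^Q\big\|_1\le\varepsilon_*P$.
\end{lemma}

\begin{proof}
Consider one neuron. Let $A^\circ$ be the block-diagonal part of $A$. By \eqref{eq:crude} and Lemma~\ref{lem:decay},
\[
h\,\E\|A-A^\circ\|_2^2\le\frac{CP^2}h\iint_{\text{different blocks}}\frac1{|x-x'|}\Big[(1+m|x-x'|)^{-2d}+\frac1{h|x-x'|}\Big]dx\,dx'\le CP\Big(\frac1T+\frac P{h^2}\Big),
\]
with $C$ independent of $T$ and $\delta$. We used that the points within $t/m$ of a block boundary have volume $O(t/T)$. The last term vanishes exactly because $N\gg P$.

For a good first layer, a fraction $O(1/m)$ of the indices $j$ satisfy $|\hat u_j\cdot x|\le (R+2)/m$. So the feature map $m^{3/2}a^\sharp$ is bounded by $C_R$ and varies by at most $C_R\delta$ on a piece. Let $A'$ be obtained from $A$ by freezing this map at the marked points. Then $h\,\E\|A-A'\|_1\le C_R\delta P$, and the same holds for the block-diagonal parts.

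Let $\Pi$ be the projection on the span of the vectors $e\one_q$. Both $A'$ and its block-diagonal part are supported on the range of $\Pi$. By \eqref{eq:slab}, $h\,\E\operatorname{rank}\Pi\le C\delta^{1-d}P$. Since $\|\Pi(A-A^\circ)\Pi\|_1\le(\operatorname{rank}\Pi)^{1/2}\|A-A^\circ\|_2$, Cauchy--Schwarz gives $h\,\E\|A'-A'^\circ\|_1\le\varepsilon_*P$. Finally, by \eqref{eq:flat}, replacing the frozen values of $\Sigma$ in each block by $\bS$ costs $o(P)$.
\end{proof}

\section{Sums of independent matrices with small overlaps}\label{app:sum}

In this appendix $A,A_1,\dots,A_h$ are arbitrary i.i.d.\ positive semidefinite matrices of size $k$, with $\Tr A\le C_1$. Put $G=(\lambda+\sum_iA_i)^{-1}$ and
\[
\bar K=h\,\E A,\qquad \nu=k+\|\bar K\|_2^2,\qquad \mathfrak o=h^2\,\E(\Tr A_1A_2)^2,\qquad \beta=1+\sqrt{\nu\,\mathfrak o}.
\]
For deterministic $G_0\succeq0$, let $\cH(G_0)=h\,\E[A(1+G_0A)^{-1}]$. Note that $0\preceq\cH(G_0)\preceq\bar K$.

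\begin{lemma}\label{lem:sum}
Let $J_0\succeq0$ and $M$ be deterministic, with $\|M\|\le1$. Put $G_0=(\lambda+J_0)^{-1}$ and $E_0=\cH(G_0)-J_0$. Then
\[
\E\|\diag((G-G_0)M)\|_2^2\le C_\lambda\sqrt\nu\,\|E_0\|_2+C_{\lambda,C_1}\big(\beta+\sqrt{\nu\beta}\big).
\]
\end{lemma}

\begin{proof}
Let $G'$ omit $A_1$, and let $G''$ omit $A_1$ and $A_2$. Write $\bar G=\E G'$, $Z=A_1^{1/2}$ and $\mathcal T=\E[A\otimes A]$. Then $h^2\|\mathcal T\|_2^2=\mathfrak o$.

\emph{Concentration.} We have $0\preceq G''-G'\preceq G''A_2G''$. The Efron--Stein inequality gives
\begin{equation}\label{eq:es}
h\,\E\|Z(G'-\bar G)Z\|_2^2\le h^2\,\E(\Tr A_1G''A_2G'')^2=h^2\,\E\Tr\big(\mathcal T\,G''^{\otimes2}\,\mathcal T\,G''^{\otimes2}\big)\le\lambda^{-4}\mathfrak o .
\end{equation}
Similarly, $((G'-G)M)_{\mu\mu}^2\le\langle v_\mu,(A_1\otimes A_1)v_\mu\rangle$, where $v_\mu$ is the tensor product of the $\mu$th columns of $G'$ and $G'M$. The matrix $\sum_\mu v_\mu v_\mu^\top$ has rank at most $k$ and norm at most $\lambda^{-4}$. Hence
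\[
\sum_\mu\Var (GM)_{\mu\mu}\le\lambda^{-4}\sqrt{k\,\mathfrak o}.
\]
Since $\|\E G-\bar G\|_1\le C_1/\lambda^2$, it remains to bound $\|\bar G-G_0\|_2^2$.

\emph{An approximate fixed point.} We have $I=\lambda\,\E G+h\,\E[G'Z(1+ZG'Z)^{-1}Z]$. Replacing the inner $G'$ by $\bar G$ changes the bracket by at most $\lambda^{-1}\Tr A_1\,\|Z(G'-\bar G)Z\|_2$ in trace norm. Also $h\,\E(\Tr A)^2\le C_1\nu$. By \eqref{eq:es} and Cauchy--Schwarz,
\[
\|I-\bar G(\lambda+\cH(\bar G))\|_1\le C\beta .
\]
Put $J_1=\cH(\bar G)$, $G_1=(\lambda+J_1)^{-1}$ and $E_1=\cH(G_1)-J_1$. Then $\|G_1-\bar G\|_2^2\le C\beta$, and
\[
\|E_1\|_1\le C_1\Tr\big(\bar K\,|G_1-\bar G|\big)\le C\sqrt{\nu\beta}.
\]

\emph{Stability.} Let $\Delta=G_1-G_0$, and let $\hat A_j=Z(1+ZG_jZ)^{-1}Z$ for $j=0,1$. Then $\hat A_0-\hat A_1=\hat A_1\Delta\hat A_0$ and $\hat A_1\preceq G_1^{-1}$. Therefore
\[
\Tr\Delta\big(\cH(G_0)-\cH(G_1)\big)=h\,\E\Tr(\Delta\hat A_1\Delta\hat A_0)\le\Tr\big(\Delta G_1^{-1}\Delta\,(J_0+E_0)\big).
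\]
On the other hand, $\Tr\Delta(J_0-J_1)=\Tr(\Delta G_1^{-1}\Delta\,(\lambda+J_0))$. Subtracting,
\[
\lambda^2\|\Delta\|_2^2\le\lambda\Tr(\Delta G_1^{-1}\Delta)\le\Tr(\Delta G_1^{-1}\Delta E_0)+\Tr\Delta(E_1-E_0).
\]
Since $\|\Delta\|\le1/\lambda$ and $G_1^{-1}\preceq\lambda+\bar K$, the right side is at most $C_\lambda(\sqrt\nu\,\|E_0\|_2+\|E_1\|_1)$.
\end{proof}

\section{Analysis of one block}\label{app:one}

\subsection{The renormalized kernel}

By \eqref{eq:flat}, the spectral density of $S$ on $\R^d$ is a constant times $|\xi|^{-(d+3)}|1-\hat\varphi(R|\xi|)|^2$. Integrating out one coordinate gives the spectral density $s_R$ of the restriction of $S$ to a hyperplane. It satisfies $s_R(\xi)\le C|\xi|^{-(d+2)}$ uniformly in $R$, and $s_R(\xi)\to c\,|\xi|^{-(d+2)}$ as $R\to\infty$, with $c>0$. For $\gamma>0$, dominated convergence and scaling give
\begin{equation}\label{eq:F}
F_R(\gamma):=\int_{\R^{d-1}}\frac{s_R(\xi)}{1+\gamma s_R(\xi)}\,\frac{d\xi}{(2\pi)^{d-1}}\ \longrightarrow\ c'\,\gamma^{-3/(d+2)},\qquad c'>0.
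\end{equation}
Let $\rho=1/\operatorname{vol}(\cX)$. Consider the equation
\begin{equation}\label{eq:fp}
\varrho=F_R(\gamma),\qquad \gamma=\frac\rho\alpha\int\frac{t}{\lambda+\varrho t}\,\mu_R(dt).
\end{equation}
By \eqref{eq:thetaR} and \eqref{eq:F}, as $R\to\infty$ the ratio $F_R(\gamma)/\varrho$ converges, for each $\varrho$, to a constant times
\[
\varrho^{-(d-1)/(d+2)}\;\vartheta(3\lambda/\varrho)^{-3/(d+2)} .
\]
This is finite by \eqref{eq:theta}, and decreases strictly from $\infty$ to $0$. It equals $1$ exactly when $r=\varrho/3$ and $\kappa=\lambda/r$ satisfy $r=c_*\vartheta(\kappa)^{-3/(d-1)}$, which defines $c_*$. By the intermediate value theorem, \eqref{eq:fp} has solutions $\varrho_R$ for large $R$ with
\begin{equation}\label{eq:rho}
\varrho_R\to3\,r(\kappa),\qquad\text{where }\lambda=\kappa\,r(\kappa).
\end{equation}

Fix $R$, and take $\varrho=\varrho_R$ and $\gamma$ from \eqref{eq:fp}. Consider any sequence of blocks $Q$ and good first layers. The expected number of points in $Q$ is $P_Q\asymp h/m$. Let $\Gamma_Q$ be the matrix of $\Gamma$ on these points. We shall apply Lemma~\ref{lem:sum}, conditionally on $X$, with $J_0=\varrho\,\Gamma_Q$. Passing to a subsequence, we assume that the dilated block, its pieces and their marked points converge. The bounds below do not depend on the subsequence, so they hold uniformly over blocks and good first layers.

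Call a neuron \emph{active} if $e\not\equiv0$ on $Q$ and the oscillation of $\mathbf g$ on $Q$ is below a threshold that tends to zero slowly. Put
\[
Y=(Y_0,Y')=\big(mz(x_Q),\nabla z(x_Q)\big),\qquad \cP_Y=\{w:Y_0+Y'\cdot w=0\}.
\]
For an active neuron, $Y$ lies in a fixed compact set on which $|Y'|\ge1/2B$, and $mz$ is $C^1$-close to $Y_0+Y'\cdot w$ in the coordinate $w$. The density of $Y$ is $O(1/m)$, so a neuron is active with probability $O(1/m)$.

The tube of an active neuron has volume $O(m^{1-d}/\ell)$ in $Q$. It contains a Poisson number of points with mean $O(h/\ell)$. So for a large constant $C_1$, the quantity $\frac{2\ell}h\sum_{x_\mu\in Q}e(x_\mu)^2$ exceeds $C_1/S(0)$ with probability at most $\exp(-cP^{1/4})$. We replace $A^Q$ by zero when this happens, and when the neuron is not active. By \eqref{eq:slab}, this changes $\sum_iA_i^Q$ by $o(P_Q)$ in expected trace norm. From now on $A$ denotes the modified matrix. It satisfies $\Tr A\le C_1$.

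Let $\bar K_0=[2\ell\,\E_W\,e(x_\mu)e(x_\nu)]$. Lemma~\ref{lem:decay}, \eqref{eq:flat} and dominated convergence give
\begin{equation}\label{eq:K0}
\E\|\bar K_0-\chi_B\Gamma_Q\|_2^2=o(P_Q),\qquad \E\|\bar K_0\|_4^4+\E\|\Gamma_Q\|_4^4\le(C_R+o(1))P_Q .
\end{equation}
The matrix $\bar K=h\,\E_WA$ is dominated by the entrywise product of $\bar K_0$ with a positive semidefinite matrix of diagonal $S(0)$. Hence $\|\bar K\|_4\le S(0)\|\bar K_0\|_4$, and $\E\,\nu\le C_RP_Q$ for large $P$.

\subsection{Two surfaces rarely stay close}

\begin{lemma}\label{lem:overlap}
$\E\,\mathfrak o=o(P_Q)$.
\end{lemma}

\begin{proof}
For every $\epsilon>0$,
\[
\E\,\mathfrak o\le\epsilon\,\E\|\bar K\|_2^2+C_1^4\,h^2\,\Pp(\Tr A_1A_2>\epsilon).
\]
It suffices to show that the probability is $o(1/hm)$. The event requires at least $ch/\ell$ data points of $Q$ to lie in both tubes, where $c>0$ depends on $\epsilon$. By the Poisson tail bound, up to probability $\exp(-cP^{1/4})$ it requires the intersection of the tubes to have volume at least $c'm^{1-d}/\ell$.

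Condition on an active first neuron. Let $\pi$ be the volume on its tube in $Q$, divided by $m^{1-d}/\ell$. Project the coordinate $w$ along $Y'$ onto $\R^{d-1}$. The image of $\pi$ has bounded density and bounded support. Call a tuple $(x_0,\dots,x_d)$ \emph{generic} if the projection of each point is at distance at least $\epsilon'$ from the affine hull of the projections of any $d-1$ others. The other tuples have $\pi^{\otimes(d+1)}$-measure $O(\epsilon')$. So for small $\epsilon'$, if the second tube has $\pi$-measure at least $c'$, it contains generic tuples of measure at least $c'^{\,d+1}/2$. By Markov's inequality, the probability of this is at most
\[
C\sup_{\rm generic}\Pp\Big(\max_k|z(x_k)|\le RB/\ell\Big)\le C\ell^{-(d+1)}\sup_{\rm generic}\det\big[a(x_k)\cdot a(x_l)\big]^{-1/2}.
\]

We bound the determinant from below. Relabel the points so that $w_0,w_1$ are farthest apart. The points $w_1,\dots,w_d$ are uniformly affinely independent, and $z=z(x_Q)+\nabla z(x_Q)\cdot w/m+o(1/m)$ in $L^2$. So the Gram determinant of $a(x_1),\dots,a(x_d)$ is at least $cm^{-2(d-1)}$.

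For $k\ge1$ we have $(w_0-w_1)\cdot(w_0-w_k)\ge|w_0-w_k|^2/2$. So $w_0$ can be separated from the other points by a hyperplane, with a margin bounded below. Hence the set
\[
\{\hat u:\ \hat u\cdot x_0>c/m,\ \ \hat u\cdot x_k<0\text{ for }k\ge1\}
\]
has probability at least $c/m$. The first layer is good and $m\le h^{1/3}$, so this set contains at least $ch/2m$ of the $\hat u_j$. These coordinates of $a$ vanish at $x_1,\dots,x_d$. Therefore $a(x_0)$ has squared distance at least $cm^{-3}$ from the span of the other vectors.

The first neuron is active with probability $O(1/m)$. Up to the Poisson tail, the probability to be bounded is therefore at most
\[
\frac Cm\;\ell^{-(d+1)}\,m^{d-1}\,m^{3/2}=\frac C{hm}\cdot\frac{m^{3/2}}\ell ,
\]
which is $o(1/hm)$ by \eqref{eq:scales}.
\end{proof}

\subsection{Self-consistency}

\begin{lemma}\label{lem:self}
With $G_0=(\lambda+\varrho\,\Gamma_Q)^{-1}$, we have $\E\|\cH(G_0)-\varrho\,\Gamma_Q\|_2^2\le\varepsilon_*P_Q$.
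\end{lemma}

\begin{proof}
Both matrices have $\E\|\cdot\|_4^4\le C_RP_Q$ for large $P$. By H\"older's inequality, it suffices to bound the expected trace norm by $\varepsilon_*P_Q$. Define matrices indexed by the pieces:
\[
\Omega_{qq'}=\frac{2\ell}h\langle e\one_q,G_0\,e\one_{q'}\rangle,\qquad \Psi(\Omega)=\bS(1+\Omega\bS)^{-1}.
\]
Then $0\preceq\Psi(\Omega)\preceq\bS$, and
\[
\cH(G_0)_{\mu\nu}=2\ell\,\E_W\big[\one_{A\neq0}\;e(x_\mu)\,e(x_\nu)\,\Psi(\Omega)_{q(\mu)q(\nu)}\big].
\]

\emph{Step 1: a law of large numbers along the surface.} Fix a deterministic sequence of active neurons with $Y\to y$. Assume that $\cP_y$ is not a supporting hyperplane of any limiting piece, which excludes a closed null set of $y$. We claim that, in probability over $X$,
\begin{equation}\label{eq:lln}
\Omega\to\Omega(y):=\gamma\,\chi(|y'|)^2\,\diag\big(\area(\cP_y\cap q)\big).
\end{equation}

Let $\bn=y'/|y'|$. Parametrize the tube by $t=\ell z/|Y'|$ and by the projection $w$ on $\cP_y$. The intensity of $X$ becomes $(1+o(1))\,\rho\,(h/\ell)\,dt\,dw$. Also $e(x+v/\ell)\to\chi(|y'|)\,\eta(t+\bn\cdot v)$ whenever $t+\bn\cdot v\neq0$.

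First replace $G_0$ by $\Gamma_Q^k$, and expand the mean of $\Omega_{qq'}$ over coincident indices. By dominated convergence, it tends to $0$ if $q\ne q'$. For $q=q'$ it tends to
\[
2\rho\,\chi(|y'|)^2\area(\cP_y\cap q)\;\E\sum_v(\Gamma_0^k)_{0v}\int\eta(t)\eta(t+\bn\cdot v)\,dt .
\]
Here $v$ runs over the origin and a Poisson process of intensity $\rho$ in $\R^d$, and $\Gamma_0$ denotes the matrix $[\Gamma_0(v-v')]$ on these points. By isotropy we may average over $\bn$. By \eqref{eq:flat}, the limit then equals
\[
\frac\rho\alpha\,\chi(|y'|)^2\area(\cP_y\cap q)\int t^{k+1}\mu_R(dt).
\]
Only patterns in which the two factors share a point contribute to the variance. It is therefore $O(\ell/h)\to0$.

Thus the mean spectral measure of $\Gamma_Q$ in the vector $\sqrt{2\ell/h}\,e\one_q$ converges, with all moments, to a multiple of $t\,\mu_R(dt)$. This measure has an exponential moment, so polynomials are dense in its $L^2$ space. Approximating $(\lambda+\varrho t)^{-1}$ by polynomials and using \eqref{eq:fp} proves \eqref{eq:lln}.

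\emph{Step 2: different pieces decouple.} Approximate the bounded function $\Psi(\Omega(y))$ in $L^1(dy)$, on the compact set of relevant $y$, by a matrix-valued $\Phi\in C_c^\infty$. Let
\[
\tilde H_{\mu\nu}=2\ell\,\E_W\big[e(x_\mu)\,e(x_\nu)\,\Phi(Y)_{q(\mu)q(\nu)}\big].
\]
Then
\[
\E\|\cH(G_0)-\tilde H\|_1\le2\ell\,\E\Big[\sum_{x_\mu\in Q}e(x_\mu)^2\;\big\|\one_{A\ne0}\Psi(\Omega)-\Phi(Y)\big\|\Big].
\]
The discarded neurons contribute $o(P_Q)$. For the others, $\frac{2\ell}{h}\sum e(x_\mu)^2$ is bounded and $Y$ has density $O(1/m)$. By \eqref{eq:lln}, the right side is asymptotically an arbitrarily small multiple of $P_Q$, for a suitable $\Phi$.

By Lemma~\ref{lem:decay}, the entries of $\tilde H$ and $\bar K_0$ are at most $C(1+\ell|x_\mu-x_\nu|)^{-2d}$. For fixed $t$, the points within $t/\ell$ of the boundary of a piece form a fraction $O(tm/\ell)\to0$ of the block. So deleting the entries that join different pieces changes these matrices by $o(P_Q)$ in expected squared Frobenius norm. The same then holds in expected trace norm. Consequently
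\begin{equation}\label{eq:diag}
\E\|\tilde H-\varrho\bar K_0\|_1\le2\ell\,\E\sum_{x_\mu\in Q}e(x_\mu)^2\,\big|\Phi(Y)_{q(\mu)q(\mu)}-\varrho\big|+o(P_Q).
\end{equation}
In \eqref{eq:diag} we may replace $\Phi(Y)$ by $\Psi(\Omega(Y))$, again at arbitrarily small cost.

\emph{Step 3: the diagonal is nearly constant.} Suppose that $\chi(|y'|)=1$, that $\cP_y$ meets $q$ at a point $w_*$, and that $q$ is at distance at least $\sqrt T$ from the boundary of the dilated block. Write $[w]$ for the marked point of the piece containing $w$. Completing the square gives
\[
\Psi(\Omega(y))_{qq}=\min_{\phi\in L^2(\cP_y\cap Q)}\Big\{S(0)-2\!\int\!\phi(w)S([w]-w_q)+\!\iint\!\phi(w)\phi(w')S([w]-[w'])+\frac{\|\phi\|^2}\gamma\Big\}.
\]
The function $S$ is Lipschitz and $O(|w|^{-2d})$. By Schur's test, replacing $[w]$ by $w$ and $w_q$ by $w_*$ changes the braces by at most $\varepsilon_*(1+\|\phi\|^2)$, uniformly in $T$. In both problems the minimizer has $\|\phi\|^2\le\gamma S(0)$.

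After this replacement, Fourier transformation shows that the minimum over all of $L^2(\cP_y)$ is $F_R(\gamma)=\varrho$. Restricting the support to a set that contains the disc of radius $\sqrt T$ around $w_*$ raises the minimum by an amount that vanishes as $T\to\infty$. Thus $|\Psi(\Omega(y))_{qq}-\varrho|\le\varepsilon_*$.

In the remaining cases we use $0\le\Psi_{qq}\le S(0)$ and bound their weight in \eqref{eq:diag}. The pieces near the boundary carry weight at most $C_RP_Q/\sqrt T$. The neurons with $\chi(|Y'|)\neq1$ carry weight $\varepsilon_*P_Q$, by \eqref{eq:slab} and the bounded density of $(z,\nabla z)$. The pieces that meet the tube but not $\cP_Y$ carry weight $o(P_Q)$.

Hence $\E\|\cH(G_0)-\varrho\bar K_0\|_1\le\varepsilon_*P_Q$. The first part of \eqref{eq:K0} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

Condition on $X$, on $M$ and on a good first layer. In each block, the matrices $A_1,\dots,A_h$ are i.i.d. Apply Lemma~\ref{lem:sum} with the corresponding diagonal block of $M$, and take expectations. We have shown that
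\[
\E\,\nu\le C_RP_Q,\qquad \E\,\mathfrak o=o(P_Q),\qquad \E\|E_0\|_2^2\le\varepsilon_*P_Q,\qquad P_Q\to\infty .
\]
The constant in front of $\|E_0\|_2$ does not depend on $C_1$. By Cauchy--Schwarz, the bound of the lemma is therefore at most $\varepsilon_*P_Q$.

Now sum over the blocks. By Lemma~\ref{lem:decay}, $\E\|\Gamma-\bigoplus_Q\Gamma_Q\|_2^2=o(P)$. Combining this with Lemmas~\ref{lem:pert}, \ref{lem:trunc} and~\ref{lem:blocks}, and with $\|\diag(\Delta M)\|_2\le\|\Delta\|_2$, gives
\[
\limsup_{P\to\infty}P^{-1}\,\E\,\big\|\diag\big((G-(\lambda+\varrho_R\Gamma)^{-1})M\big)\big\|_2^2\le C/R .
\]
By the second part of Lemma~\ref{lem:trunc}, we may replace $\varrho_R\Gamma$ by $\varrho_RK_\infty/3$ at a further cost $C/R$. Let $R\to\infty$. By \eqref{eq:rho}, $(\lambda+\varrho_RK_\infty/3)^{-1}$ tends to $(\lambda+rK_\infty)^{-1}=G_\infty/r$ in operator norm, uniformly in $P$. \qed

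\end{document}
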